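# Robust Matrix Completion without Randomness: A Memory Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An $n\times n$ matrix of rank $r$ and incoherence $\mu$ can be recovered from a nearly linear random sample of its entries, even if a $c/(\mu^2r)$ fraction of each row and column is corrupted or missing. One pass over the entries and nearly linear memory therefore suffice. We ask whether they suffice for a deterministic algorithm, and find a new threshold at the *square* of the usual corruption level. Fix any sufficiently small positive fraction of missing entries. If the corrupted fraction exceeds $2/(\mu^2r)^2$, one deterministic pass needs $\Omega(n^2)$ bits. If it is positive and below $c/(\mu^2r)^2$, the optimal memory is $\widetilde\Theta(n^{3/2})$. Two deterministic passes need only $\widetilde O(n)$ bits and tolerate the full fraction $c/(\mu^2r)$. The results concern memory: the lower bounds allow unlimited computation, and our algorithms take exponential time.

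## 1 Introduction

This paper concerns the memory needed for Robust Matrix Completion (RMC) when the entries arrive one at a time:

$$\text{Streaming RMC:}\quad\text{find the low-rank matrix } L^* \text{ from the items } (i,j,M_{ij}),\ (i,j)\in\Omega,\text{ given in arbitrary order.}\tag{1}$$

In each row and column, at most $\rho n$ items are corrupted ($M_{ij}\ne L^*_{ij}$) and at most $\alpha n$ positions are missing from $\Omega$. Write $k=\mu^2r$. Exact recovery is possible when $\rho+\alpha\le c/k$ [HKZ11, CJSC13].

Cherapanamjeri, Gupta and Jain [CGJ16, Corollary 2] showed that a random sample of $\widetilde O(k^2n)$ entries is enough at this corruption level, and they pointed out the resulting savings in space and passes. Counting missing entries as corruptions, their method recovers $L^*$ in one pass. It needs the sample to be independent of the corruptions. The sample has far fewer than $\rho n$ entries per row, so an adversary who knows it can corrupt all of it. The fast methods of [YPCC16, WW24] also rely on a random sample. This suggests a question that seems not to have been asked:

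*Can a deterministic algorithm recover $L^*$ in one pass with nearly linear memory, and at what corruption level?*

Known methods do not answer it. Alternating projection [NNS+14] does not subsample, but by the count in [CGJ16] it takes $r^2\log(1/\epsilon)$ passes. Linear sketches [TV20], including those of Feng and Woodruff [FW23] for an adversary who sees the memory, have size $\widetilde O(nr+\rho n^2)$. This is quadratic for every fixed $\rho>0$. Deterministic low-rank sketches [GP14] do not remove corruptions, and subspace tracking [NDV18] assumes that the data arrive column by column.

The usual two-party lower bounds also fail. If the stream is split in two, the first party can send an incoherent rank-$r$ matrix that fits her items. The second uses it to fill the positions he has not seen, and obtains a table with at most $(2\rho+\alpha)n$ errors per row and column. So $\widetilde O(n)$ bits of communication suffice.

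For fixed $r,\mu,\rho,\alpha$ and entry length, our contributions are as follows.

**(a) A quadratic barrier.** If $\rho>2/k^2$ and $\alpha>0$, one deterministic pass needs $\Omega(n^2)$ bits. For large $k$ this includes the corruption level of [CGJ16].

**(b) The memory below the barrier.** If $0<\rho\le c/k^2$ and $0<\alpha\le c/k$, one deterministic pass needs $\widetilde\Theta(n^{3/2})$ bits, and this suffices.

**(c) Two passes.** If $\rho,\alpha\le c/k$, two deterministic passes and $\widetilde O(n)$ bits suffice.

**Notation.** A *line* is a row or a column. A *band* is a set of positions of the form $R\times[n]$ or $[n]\times R$. Hamming distance is $\operatorname{dist}$, and $\|\cdot\|_\infty$ is the largest absolute entry. The *leverage scores* of a subspace are the diagonal entries of the orthogonal projection onto it. We identify a $0/1$ vector with its support. A tilde hides powers of $\log n$.

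**Organization.** Section 2 describes the algorithms. Section 3 states the results and outlines the lower bound. Section 4 lists what remains open. Full proofs are in the Appendix.

## 2 Algorithm

Let $\Sigma$ be the set of integers of absolute value less than $2^b$, where $b\ge1$. An *item* is a triple $(i,j,a)\in[n]^2\times\Sigma$. Let $\mathcal H$ be the set of matrices in $\Sigma^{n\times n}$ of rank at most $r$ whose row and column spaces have leverage scores at most $k/n$. A matrix is determined by a row basis and a column basis together with their indices, so each member of $\mathcal H$ has a description of $O(nrb)$ bits.

A *test* is a pair $\tau=(X,Q)$, where $X\in\mathcal H$ is given by such a description and $Q$ is a band. Put

$$\mathrm{Right}_\tau=\{(i,j,a):(i,j)\in Q,\ a=X_{ij}\},\qquad \mathrm{Wrong}_\tau=\{(i,j,a):(i,j)\in Q,\ a\ne X_{ij}\}.$$

Let $\mathcal F$ be the list of all these sets together with the set of all items. Fix $N=Cnrb$, with an absolute constant $C\ge1$ such that $N\ge\ln(4|\mathcal F|)$.

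**Markers.** A marker is our substitute for sampling at rate $1/w$. It decides, deterministically and once and for all, whether to mark each item it receives. Let $c(F)$ and $m(F)$ count the received and the marked items in $F$. With $K=13$, Lemma 4 guarantees at all times that

$$w\,m(F)\le K\big(c(F)+wN\big),\qquad c(F)\le Kw\big(m(F)+N\big)\qquad\text{for all }F\in\mathcal F.\tag{2}$$

The additive error $wN$ exceeds the length of a row, so the marked items alone may misrepresent some rows completely.

**Labels.** To protect every row, we give positions permanent *labels*, which are predicted values. An arriving item that equals its label need not be stored. Each line may also discard $d=n/(20k)$ other items, and the rest are stored. The difficulty is timing. Labelling too late leaves many correct items unpredicted, and labelling too early lets a few corruptions cause many wrong labels.

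We balance these two errors with two markers. Marker 1 receives the items that arrive at unlabelled positions. Marker 2 receives the labels, viewed as items. Their counts define weights

$$\phi_\tau=(3/2)^{m_2(\mathrm{Wrong}_\tau)}\,2^{-m_1(\mathrm{Wrong}_\tau)},\qquad \psi_\tau=(3/2)^{m_1(\mathrm{Right}_\tau)}\,2^{-m_2(\mathrm{Right}_\tau)}.$$

An item $z$ is *eligible* if

$$\sum_{\tau:\,z\in\mathrm{Wrong}_\tau}\phi_\tau\ \le\ \sum_{\tau:\,z\in\mathrm{Right}_\tau}\psi_\tau.\tag{3}$$

The labels are never written down. They are recomputed from the marked items when needed.

> **Algorithm 1 (one pass)**
>
> 1. Set $\theta=1/(100K^2k)$ and $d=n/(20k)$. Start markers 1 and 2 with $w_1=n\sqrt{\theta/N}$ and $w_2=w_1/\theta$.
> 2. *Extend:* while some eligible item has an unlabelled position, take the lexicographically first such item, label its position with its value, and pass it to marker 2.
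> 3. For each arriving item $z=(i,j,a)$:
>    - If $(i,j)$ does not carry the label $a$, call $z$ *unexplained*. Increment the counters of row $i$ and column $j$, and store $z$ if either counter now exceeds $d$.
>    - If $(i,j)$ is unlabelled, pass $z$ to marker 1.
>    - Run *Extend*.
> 4. Let $\widehat M_{ij}$ be the value stored in step 3 if there is one, otherwise the label if there is one, and otherwise $0$.
> 5. Return a matrix in $\mathcal H$ that differs from $\widehat M$ in at most $0.15\,n/k$ entries of each line.

**Two passes.** With a second pass, labels are unnecessary. The first pass finds the row and column spaces on most coordinates, and the second fits each line separately.

> **Algorithm 2 (two passes)**
>
> 1. Set $\eta=1/(40K^2k)$. In the first pass, send all items to a marker with $w=\eta^2n^2/N$.
> 2. Find $X\in\mathcal H$ such that $w\,m(\mathrm{Wrong}_{(X,Q)})\le K(\eta|Q|+wN)$ for every band $Q$.
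> 3. Let $\mathcal V$ consist of the vectors in the row space of $X$ that take values in $\Sigma$ on the indices of some column basis of $X$.
> 4. In the second pass, run one marker for each row. Its family consists of the set of all items and, for each $x\in\mathcal V$, the set of items that contradict $x$. Its parameters are $N'=\ln(4|\mathcal V|+4)$ and $w'=\eta n/N'$. Estimate the row by the $x\in\mathcal V$ with the fewest marked contradictions.
> 5. Treat the columns in the same way during the same pass. Return a matrix in $\mathcal H$ whose lines are all within distance $6K^2\eta n$ of their estimates.

If $w_1<1$ or $w<1$, we store the whole stream instead. If $w'<1$, we store the whole line and use exact counts. These cases fit within the bounds below.

## 3 Analysis

**Assumption 1 (rank and incoherence).** $L^*\in\mathcal H$, where $k=\mu^2r$ and $\mu\ge1$.

**Assumption 2 (stream).** Each position arrives at most once, in arbitrary order. At most $\alpha n$ positions of each line never arrive.

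**Assumption 3 (corruptions).** At most $\rho n$ items of each line disagree with $L^*$.

A value outside $\Sigma$ is certainly corrupted, and we replace it by $0$. Algorithms know all the parameters and must succeed on every stream satisfying the assumptions.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if $\rho\le c_0/k^2$ and $\alpha\le c_0/k$, Algorithm 1 returns $L^*$ in one pass using*
$$O\big(n^{3/2}\sqrt{krb}\,(b+\log n)\log^3n\big)\ \text{bits}.$$

**Theorem 2.** *If $\rho,\alpha\le c_0/k$, Algorithm 2 returns $L^*$ in two passes using*
$$O\big(nk^2r\,(b+\log n)^2\log^3n\big)\ \text{bits}.$$

Both losses in Theorem 1, the exponent $3/2$ and the square in $k^2$, are necessary.

**Theorem 3.** *Fix $r\ge2$, $k\ge5$ and $\rho,\alpha>0$. There is $c_1=c_1(k,\rho,\alpha)>0$ such that, for all large $n$, every deterministic one-pass algorithm uses*

*(a) at least $c_1n^{3/2}$ bits;*

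*(b) at least $c_1n^2$ bits if $\rho>2/k^2$.*

*This holds even if $L^*$ has rank two, all values are $0$ or $1$, and the output need only satisfy $\|\widehat L-L^*\|_F<\sqrt{n/(2k)}$.*

Theorem 3 counts only the bits carried from one item to the next. Theorems 1 and 2 also count workspace.

**Corollary 1.** *Fix $r\ge2$, $k\ge5$, $b$ and $\rho,\alpha>0$. The optimal memory of a deterministic one-pass algorithm is $\widetilde\Theta(n^{3/2})$ if $\rho\le c_0/k^2$ and $\alpha\le c_0/k$. It is $\Theta(n^2)$ if $\rho>2/k^2$ and $\rho+\alpha<1/(6k)$.*

The quadratic upper bound comes from storing the whole table, which determines $L^*$ by Lemma 2. Table 1 compares the bounds.

| Method | Deterministic | Passes | Corrupted fraction | Memory |
|---|---|---|---|---|
| Subsampling [CGJ16] | no | 1 | $\rho\le c/k$ | $\widetilde O(n)$ |
| Theorem 3(b) | yes | 1 | $2/k^2<\rho\le c/k$ | $\Theta(n^2)$ |
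| Theorems 1 and 3(a) | yes | 1 | $0<\rho\le c/k^2$ | $\widetilde\Theta(n^{3/2})$ |
| Theorem 2 | yes | 2 | $\rho\le c/k$ | $\widetilde O(n)$ |

*Table 1: Memory for recovering $L^*$, with $0<\alpha\le c/k$ and all parameters except $n$ fixed.*

### 3.1 Proof Outline for Theorem 3

The hard stream has three phases. The first delivers zeros at density about $1/k$. The second reveals a set $Z$ of about $2n/k$ columns and delivers ones inside it. In an ordinary row, the zeros that fell in $Z$ are corruptions, and there are about $2n/k^2$ of them. This is the source of the threshold.

In one special row, nearly all the zeros fell in $Z$ and are correct. Together with the ones, they spell out that row. The algorithm cannot tell which row is special, so it has to remember a constant fraction of the data. The third phase supplies the remaining entries.

A random sample would detect the special row, so no fixed input distribution proves the bound. We start from an input with no special row and alter it without changing the algorithm's state.

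Let $F$ be a function on $t\times n$ arrays, and fix $\delta\in[1/n,1]$. Say that an array $A$ can be *steered at $(i,y)$* if there is an array $A'$ with

$$F(A')=F(A),\qquad \operatorname{dist}(A'_i,y)\le\delta n,\qquad \operatorname{dist}(A'_l,A_l)\le\delta n\quad\text{for all }l\ne i.$$

**Lemma 1.** *Let the entries of $A$ and of a vector $Y$ of length $n$ be independent, with a common law $\nu$ on a finite set. Let $i^*$ be uniform on $[t]$ and independent of them. If $F$ takes at most $2^s$ values, then*
$$\Pr\big[A\text{ cannot be steered at }(i^*,Y)\big]\le\sqrt{\frac{2s}{\delta^3tn}}.$$

We use Lemma 1 twice: once to choose the content of the special row, and once to move its zeros into $Z$.

For small $\rho$, the ordinary rows must also be steered, so that their zeros avoid $Z$. We do this for one row in each of about $\sqrt n$ groups of about $\sqrt n$ rows. Each use of the lemma then involves about $\sqrt n$ rows, which gives $n^{3/2}$.

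## 4 Conclusion

The random sample in [CGJ16] is essential for one pass and dispensable for two. Our bounds determine the exponent of $n$ on both sides of the threshold, and locate the threshold up to an absolute constant.

Three points remain open. We have no polynomial-time versions of Algorithms 1 and 2. The dependence of the memory on $k$, $r$ and $b$ is not matched. Finally, Theorem 3 needs $\alpha>0$, however small, and we do not know whether it holds when every position is guaranteed to arrive.

## 5 Appendix

We first prove the lemmas shared by the two algorithms, then analyze each algorithm, and finally prove the lower bounds. We take $c_0=(100K^2)^{-2}$.

### 5.1 Common Lemmas

The first two lemmas are standard consequences of incoherence; compare [HKZ11, CJSC13].

**Lemma 2.** *Let $X,X'$ be matrices of the same shape whose row and column spaces have leverage scores at most $\lambda$. If they differ in at most $D$ entries of each line and $3\lambda D<1$, then $X=X'$.*

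*Proof.* Let $\Delta=X-X'$. Let $P$ project onto the column space of $X$, and $P'$ onto the row space of $X'$. Since $(I-P)\Delta(I-P')=0$,
$$\Delta=P\Delta+\Delta P'-P\Delta P'.$$
The entries of $P$ and $P'$ are at most $\lambda$ in absolute value, so the first two terms have entries bounded by $\lambda D\|\Delta\|_\infty$. The third has entries bounded by $\lambda\|\Delta\|_2$, and $\|\Delta\|_2\le D\|\Delta\|_\infty$ by the Schur test. Hence $\|\Delta\|_\infty\le3\lambda D\|\Delta\|_\infty$, which forces $\Delta=0$. $\square$

**Lemma 3.** *Suppose a subspace of $\mathbb R^n$ has leverage scores at most $k/n$, and $J\subseteq[n]$ omits at most $n/(2k)$ indices. Then restriction to $J$ is injective on the subspace, and its image has leverage scores at most $2k/n$.*

*Proof.* Let $v_j$ be the rows of an orthonormal basis matrix. Then $G=\sum_{j\in J}v_jv_j^\top\succeq I/2$, and the new scores are $v_j^\top G^{-1}v_j\le2k/n$. $\square$

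The marker combines Matoušek's merge-and-reduce technique, as used for streams in [BCEG03], with the method of conditional expectations [Rag88]. Merge-and-reduce discards items that it previously kept. We use it only to guide the permanent marks.

**Lemma 4.** *Let $\mathcal F$ be a finite family of sets of items that contains the set of all items. Let $N\ge\ln(4|\mathcal F|)$, $w\ge1$ and $T\ge2$. For streams of at most $T$ items, there is a deterministic marker satisfying (2). It stores $O((T/w+N)\log^3T)$ items, including all the marked ones.*

*Proof.* Put $\Lambda=\lceil\log_2T\rceil$, $\gamma=1/(4\Lambda)$ and $B=\lceil4\Lambda^2T/w\rceil$.

*Halving.* Given $2B$ items, pair them and keep a random member of each pair. Suppose $F$ contains $f$ of the items and $f'$ of the survivors. Then $2f'-f$ is a sum of at most $f$ independent signs, so $\mathbb E\,e^{\pm\gamma(2f'-f)}\le e^{\gamma^2f/2}$. By Markov's inequality, the bound
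$$|2f'-f|\le\gamma f+N/\gamma\tag{4}$$
fails with probability at most $2e^{-N}$. Some choice of survivors therefore satisfies (4) for all $F$, and we take the first such choice.

*Approximate counts.* Keep buffers at levels $0,\dots,\Lambda$. New items enter level $0$. When a level holds $2B$ items, halve it and move the survivors up one level. Level $\ell$ is halved at most $T/(2^{\ell+1}B)$ times, so level $\Lambda$ is never halved. With $f_\ell(F)$ the number of items of $F$ at level $\ell$, define
$$c^{+}(F)=\sum_\ell\Big(\frac2{1-\gamma}\Big)^\ell f_\ell(F),\qquad c^{-}(F)=\sum_\ell\Big(\frac2{1+\gamma}\Big)^\ell f_\ell(F).$$
An arrival in $F$ adds $1$ to both. By (4) and $(1-\gamma)^{-\Lambda}\le4/3$, a halving at level $\ell$ lowers $c^+$ by at most $2^{\ell+1}N/\gamma$, and raises $c^-$ by at most the same amount. These amounts sum to at most $\Lambda TN/(\gamma B)\le wN$. Also $((1+\gamma)/(1-\gamma))^\Lambda\le2$. Thus
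$$c-wN\ \le\ c^+\ \le\ 2c^-\ \le\ 2c+2wN.\tag{5}$$

*Marking.* Consider
$$\Psi=\sum_{F\in\mathcal F}\Big(2^{m(F)}e^{-c^+(F)/w}+2^{-m(F)}e^{c^-(F)/(2w)}\Big),$$
which is initially at most $e^N$. Suppose a new item were inserted and marked with probability $1/w$. For each $F$ containing it, the two terms would be multiplied in expectation by
$$(1+1/w)e^{-1/w}\le1\qquad\text{and}\qquad(1-1/(2w))e^{1/(2w)}\le1.$$
So one of the two decisions does not increase $\Psi$.

We evaluate both outcomes to relative precision $1/(4T)$ and choose the smaller. Rounding costs a factor of at most $e\le e^N$ over the whole stream. The halvings together cost a factor of at most $e^N$. Hence $\Psi\le e^{3N}$ always, and so
$$m\ln2\le c^+/w+3N,\qquad c^-/(2w)\le m\ln2+3N.$$
With (5), these give $wm\ln2\le2c+5wN$ and $c\le4wm\ln2+13wN$, which imply (2).

The buffers hold $O(B\Lambda)$ items. Applying (2) to the set of all items bounds the number of marks by $K(T/w+N)$. $\square$

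Since the marker is deterministic, (2) holds even when its input depends on its earlier marks.

### 5.2 Algorithm 1

The weights follow the multiplicative scheme of [LW94], with the bands acting as in the sleeping-experts method [BM07]. Training a learner only on a sample appears in [ABD+21]. A square-root balance between two kinds of error appears in [HLL00].

**Lemma 5.** *If $\rho\le\theta^2$, every band $Q$ contains at most $5K^2\theta|Q|+6K^2w_2N$ unexplained items.*

*Proof.* Let $\Phi=\sum_\tau(\phi_\tau+\psi_\tau)$, which is initially at most $e^N$. Write $U(z)$ and $V(z)$ for the left and right sides of (3).

A marked label $z$ changes $\Phi$ by $(U(z)-V(z))/2$. This is nonpositive because $z$ is eligible. A marked arrival $z$ changes $\Phi$ by $(V(z)-U(z))/2$. This is negative, because *Extend* has finished and left the position of $z$ unlabelled, so $z$ is not eligible.

Thus every weight is at most $e^N$. Taking logarithms gives, for all $\tau$,
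$$m_2(\mathrm{Wrong}_\tau)\le2m_1(\mathrm{Wrong}_\tau)+3N,\qquad m_1(\mathrm{Right}_\tau)\le2m_2(\mathrm{Right}_\tau)+3N.$$
Let $c^{(1)}$ and $c^{(2)}$ count the items received by the two markers. Applying (2) on both sides of each inequality, and using $w_1=\theta w_2$, we obtain
$$c^{(2)}(\mathrm{Wrong}_\tau)\le\frac{2K^2}{\theta}\,c^{(1)}(\mathrm{Wrong}_\tau)+3K^2w_2N,\tag{6}$$
$$c^{(1)}(\mathrm{Right}_\tau)\le2K^2\theta\,c^{(2)}(\mathrm{Right}_\tau)+3K^2w_1N.\tag{7}$$

Take $\tau=(L^*,Q)$. Assumption 3 gives $c^{(1)}(\mathrm{Wrong}_\tau)\le\rho|Q|$. Each position is labelled at most once, so $c^{(2)}(\mathrm{Right}_\tau)\le|Q|$.

An unexplained item is either corrupted, or correct at a wrongly labelled position, or correct at an unlabelled position. The three kinds are bounded by $\rho|Q|$, (6) and (7) respectively. Their total is at most
$$\big(\rho+2K^2\rho/\theta+2K^2\theta\big)|Q|+6K^2w_2N,$$
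and $\rho\le\theta^2$ gives the claim. $\square$

**Proof of Theorem 1.** If $w_1<1$, then $n^2<n\sqrt{N/\theta}$, so the whole stream fits in the stated memory and Lemma 2 applies. Assume $w_1\ge1$.

*Correctness.* Labels are permanent. So $\widehat M_{ij}=L^*_{ij}$ unless the position is missing, its item is corrupted, or its item is unexplained and not stored. Each line has at most $(\alpha+\rho)n+d\le0.15\,n/k$ such positions, so $L^*$ qualifies in step 5. Two qualifying matrices differ in at most $0.3\,n/k$ entries per line, and are equal by Lemma 2.

*Stored items.* Apply Lemma 5 to the band of rows whose final counters exceed $d$. Since $5K^2\theta n=d$, the total excess of these counters over $d$ is at most $6K^2w_2N$. The same holds for columns. Step 3 therefore stores $O(w_2N)=O(n\sqrt{N/\theta})$ items.

Each marker receives at most $n^2$ items, so by Lemma 4 it stores $O(n\sqrt{N/\theta}\log^3n)$ items. An item takes $O(b+\log n)$ bits, and $N/\theta=O(nkrb)$. This is the stated bound.

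*Recomputing labels.* Keep the marked items $z_1,\dots,z_p$ of both markers in time order. Between $z_q$ and $z_{q+1}$, the set $E_q$ of eligible items is constant and determined by $z_1,\dots,z_q$. During this period *Extend* scans $E_q$ in lexicographic order, skipping labelled positions. If $z_{q+1}$ is a label, the scan ends at $z_{q+1}$. Otherwise it covers all of $E_q$.

The label of $(i,j)$ is therefore the value of the first item at $(i,j)$ in these scans, taken in the order $q=0,1,\dots,p$. It can be found by repeated eligibility checks, without reference to any other label.

*Workspace.* Sums over tests are computed by enumerating descriptions. The sums in (3) take $O(p+N)$ bits exactly, and $\Psi$ takes $O(N+\log n)$ bits in floating point. A halving is found by enumerating strings of $B$ bits. Evaluating a description, or checking that it represents a member of $\mathcal H$, takes $O(r^3(b+\log n))$ further bits by Gaussian elimination. Since $w_1\ge1$ implies $r^2\le kr\le n$, all of this fits within the bound. $\square$

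### 5.3 Algorithm 2

**Proof of Theorem 2.** We have $\rho,\alpha\le\eta$. By (2), $L^*$ satisfies the condition of step 2, so some $X$ is found. By (2) again, every band $Q$ satisfies
$$c(\mathrm{Wrong}_{(X,Q)})\le K^2\eta|Q|+2K^2\eta^2n^2.$$
Apply this to the band of rows in which $X$ contradicts more than $2K^2\eta n$ items. It shows that there are at most $2\eta n$ such rows. Let $I$ be the set of remaining rows, and define the set of columns $J$ likewise.

On $I\times J$, the matrices $X$ and $L^*$ differ in at most $(2K^2+2)\eta n$ entries per line. By Lemma 3, the row and column spaces of both submatrices are the restrictions of the original spaces, and their leverage scores are at most $2k/n$. Since $6k(2K^2+2)\eta<1$, Lemma 2 shows that the submatrices are equal.

The row spaces of $X$ and $L^*$ therefore have the same restriction to $J$. So for every row $i$, including those outside $I$, some vector $x$ in the row space of $X$ agrees with $L^*_i$ on $J$. By Lemma 3, $J$ contains the indices of a column basis of $X$, so $x\in\mathcal V$.

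This $x$ contradicts at most $3\eta n$ items of row $i$. By (2), its number $m$ of marked contradictions satisfies $w'm\le4K\eta n$. The chosen estimate has no more marked contradictions, so by (2) it contradicts at most $5K^2\eta n$ items. It is then within distance $(5K^2+2)\eta n\le6K^2\eta n$ of $L^*_i$.

The same holds for columns, so $L^*$ qualifies in step 5. Since $36K^2\eta k<1$, Lemma 2 shows that no other matrix does.

The first pass stores $O(k^2N\log^3n)$ items. We have $|\mathcal V|\le(n|\Sigma|)^r$, so $N'=O(r(b+\log n))$, and the second pass stores $O(nkN'\log^3n)$ items. Workspace is handled as in Theorem 1. $\square$

### 5.4 Proof of Lemma 1

The proof combines a direct-sum inequality, as in [BJKS04], with concentration of measure, as in [Mar86]. Random hidden blocks ensure that every other row changes only slightly.

Split the columns into $g\le3/\delta$ blocks of size at most $\delta n$. Independently for each row $l$, choose a uniform block $\beta_l$ to hide. Let $V_l$ consist of $\beta_l$ and the entries of $A_l$ outside that block. Write $V=(V_l)_l$, $V_{-i}=(V_l)_{l\ne i}$ and $F=F(A)$. Let $\mathbb I$ denote mutual information in nats.

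Each block $A_{i,\beta}$ is independent of $V_{-i}$ and the rest of row $i$ taken together. Conditioning on more of row $i$ can therefore only increase the information that $F$ has about this block. By the chain rule,
$$\mathbb I(A_i;F\mid V_{-i})\le\sum_{\beta=1}^g\mathbb I(A_{i,\beta};F\mid A_{i,\ne\beta},V_{-i})=g\,\mathbb I(A_{i,\beta_i};F\mid V).$$
The hidden blocks are independent given $V$, so
$$\sum_i\mathbb I(A_{i,\beta_i};F\mid V)\le H(F)\le s.$$
Since $A_i$ is independent of $V_{-i}$, it follows that $\sum_i\mathbb I(A_i;F,V_{-i})\le gs$.

Let $\mathcal S_i$ be the support of $A_i$ given $(F,V_{-i})$. A law supported on $\mathcal S$ has relative entropy at least $\ln(1/\nu^n(\mathcal S))$ with respect to $\nu^n$. Hence
$$\mathbb E\ln\frac1{\nu^n(\mathcal S_{i^*})}\le\frac{gs}t.\tag{8}$$
Each element of $\mathcal S_i$ is row $i$ of an array that has the same value of $F$, and whose other rows agree with $A$ outside their hidden blocks. So $A$ can be steered at $(i,y)$ whenever $\operatorname{dist}(y,\mathcal S_i)\le\delta n$.

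The bounded differences inequality [McD89] states that $\Pr[f\le\mathbb Ef-a]\le e^{-2a^2/n}$ if $f$ is a function of $n$ independent variables and changing one variable changes $f$ by at most $1$. For $f=\operatorname{dist}(Y,\mathcal S)$ and $a=\mathbb Ef$, it gives
$$\mathbb E\operatorname{dist}(Y,\mathcal S)\le\sqrt{\tfrac n2\ln\big(1/\nu^n(\mathcal S)\big)}.$$
The vector $Y$ is independent of $\mathcal S_{i^*}$. By Markov's inequality, Jensen's inequality and (8), the failure probability is at most
$$\frac1{\delta n}\sqrt{\frac{ngs}{2t}}\le\sqrt{\frac{2s}{\delta^3tn}}.\qquad\square$$

### 5.5 Proof of Theorem 3

View the algorithm as a machine with at most $2^s$ states. After adding a failure state if necessary, its state is defined on every sequence of items. Fix $0<\delta\le\min\{\rho/4,\alpha/4,1/20\}$, and let $t\le\delta n$.

Given arrays $e,x\in\{0,1\}^{t\times n}$, a vector $Z\in\{0,1\}^n$ and a set $G\subseteq[t]$, define two phases, each listed in lexicographic order.

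- **Phase 1** consists of the items $(i,j,0)$ with $e_{ij}=1$ and $x_{ij}=0$.
- **Phase 2** consists of the items $(i,j,1)$ with $i\in G$, $j\in Z$ and $x_{ij}=1$.

No position occurs twice, and Phase 2 does not depend on $e$. For $y\in\{0,1\}^n$, put $u=Z\cap y$ and $v=Z\setminus y$.

**Lemma 6.** *Let $n$ be large. The algorithm fails on some valid stream if there are $Z,y,G$, a row $i^*\in G$, and two pairs $(e^1,x^1)$ and $(e^2,x^2)$ such that:*

1. *$|u|,|v|\ge n/k$;*
2. *the two pairs lead to the same state after Phases 1 and 2;*
3. *in each row other than $i^*$, the pairs differ in at most $4\delta n$ columns;*
4. *the rows $e^1_{i^*},e^2_{i^*},x^1_{i^*},x^2_{i^*}$ are within distance $\delta n$ of $Z,Z,y,\mathbf 1-y$ respectively;*
5. *for both pairs, each row in $G\setminus\{i^*\}$ has at most $\rho n$ Phase 1 items in the columns $Z$.*

*Proof.* Define $L^1$ and $L^2$ as follows. Rows in $[t]\setminus G$ are zero, and rows in $G\setminus\{i^*\}$ equal $u+v$. The last $n-t$ rows alternate between $u$ and $v$. Row $i^*$ is $u$ in $L^1$ and $v$ in $L^2$.

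Both matrices have rank two. The vectors $u,v$ have disjoint supports, so by condition 1 the row space has leverage scores at most $k/n$. In the basis $u,v$, each row has a coefficient vector in $\{0,1\}^2$, and the sum of the outer products of these vectors is at least $0.4nI$. The column space thus has leverage scores at most $5/n\le k/n$. Hence $L^1,L^2\in\mathcal H$.

Append the same Phase 3 to both prefixes. It lists every position that occurs in neither prefix, except those in $\{i^*\}\times Z$, with the common value of $L^1$ and $L^2$. We check that stream $q$ is valid for $L^q$.

- *Rows in $[t]\setminus\{i^*\}$.* A missing position occurs in the other prefix, so condition 3 allows at most $4\delta n$ of them. The only corruptions are those counted in condition 5.
- *Row $i^*$.* Outside at most $4\delta n$ columns, all four approximations in condition 4 are exact. For such a column $j\in Z$, prefix $q$ delivers the value $x^q_{i^*j}=L^q_{i^*j}$. For such a column $j\notin Z$, Phase 3 delivers the correct zero.
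- *Other rows, and columns.* All missing and corrupted positions lie in the first $t\le\delta n$ rows.

The algorithm gives the same output on both streams. But $\|L^1-L^2\|_F=\sqrt{|Z|}\ge\sqrt{2n/k}$, so its error is at least $\sqrt{n/(2k)}$ on one of them. $\square$

For both parts, draw $x$ and $y$ with uniform entries. Draw $e$, $Z$ and an auxiliary vector $Z'$ with Bernoulli$(\varepsilon)$ entries. All entries are independent. We regard $(e,x)$ as one array over $\{0,1\}^2$. Each of the two *targets* $(Z',y)$ and $(Z',\mathbf 1-y)$ has the law of one of its rows.

**Proof of part (b).** Choose $\varepsilon\in(2/k,1/2]$ with $\varepsilon^2/2<\rho$. Decrease $\delta$ so that $\varepsilon^2/2+3\delta\le\rho$. Let $t=\lfloor\delta n\rfloor$ and $G=[t]$, and draw $i^*$ uniformly from $[t]$. Suppose that $s\le10^{-3}\delta^3tn$.

Call row $i$ *flexible* for $(e,x)$ if $e$ can be steered at $(i,Z)$ for the function "state after Phase 1", with $x$ held fixed. This function does not involve $Z$. By Lemma 1, applied conditionally on $x$, row $i^*$ is flexible with probability at least $0.95$.

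Now condition on $Z$ and define
$$F(e,x)=\big(\text{set of flexible rows},\ \text{state after Phases 1 and 2}\big).$$
This function takes at most $2^{s+t}$ values. For large $n$, Lemma 1 shows that with probability at least $0.9$, the array $(e,x)$ can be steered at row $i^*$ to both targets.

By Chernoff bounds, with probability $1-o(1)$ we also have $|u|,|v|\ge n/k$, and every row has at most $(\varepsilon^2/2+\delta)n$ Phase 1 items in $Z$. Fix an outcome in which all these events hold.

Let $(\tilde e^1,x^1)$ and $(\tilde e^2,x^2)$ be the two steered arrays. They have the same value of $F$ as $(e,x)$, so $i^*$ is flexible for both. Steer $\tilde e^q$ at $(i^*,Z)$ to obtain $e^q$. This changes neither the state after Phase 1 nor the items of Phase 2, so condition 2 of Lemma 6 holds.

Conditions 1 and 4 hold by construction. Every row of $(e^q,x^q)$ other than $i^*$ is within distance $2\delta n$ of the same row of $(e,x)$, which gives conditions 3 and 5. So the algorithm fails, and a correct algorithm has $s>10^{-3}\delta^3tn=\Omega(n^2)$. $\square$

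**Proof of part (a).** Let $\varepsilon=1/2$, $h=\lfloor\sqrt{\delta n}\rfloor$ and $t=h^2$. Split $[t]$ into $h$ groups of $h$ consecutive rows. Draw a uniform row $i_g$ from each group $g$, and a uniform group $g^*$. Put $i^*=i_{g^*}$. Suppose that $s\le10^{-3}\delta^3hn$.

Let $\sigma_g$ be the state after the Phase 1 items of the first $g$ groups. With $x$ and $\sigma_{g-1}$ held fixed, $\sigma_g$ is a function of the rows of $e$ in group $g$. Call group $g$ *flexible* if, for this function, those rows can be steered both at $(i_g,Z)$ and at $(i_g,\mathbf 1-Z)$. Both vectors are uniform. By Lemma 1, applied conditionally on $x$ and the earlier groups, each group is flexible with probability at least $0.9$. Set
$$G(e,x)=\{i_g:\text{group }g\text{ is flexible}\}.$$

Now condition on $Z$, on $i_1,\dots,i_h$, and on all rows of $(e,x)$ other than $i_1,\dots,i_h$. As a function of the remaining $h$ rows, define
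$$F=\big(G(e,x),\ \text{state after Phases 1 and 2 with }G=G(e,x)\big).$$
It takes at most $2^{s+h}$ values. For large $n$, Lemma 1 shows that with probability at least $0.9$, these rows can be steered at $i^*$ to both targets. Since $k\ge5$, we have $|u|,|v|\ge n/k$ with probability $1-o(1)$. Fix an outcome in which these events hold and group $g^*$ is flexible.

The steered arrays $(\tilde e^1,x^1)$ and $(\tilde e^2,x^2)$ have the same set $G\ni i^*$ and lead to the same state. Keep this $G$ fixed. In each flexible group $g\ne g^*$, steer $\tilde e^q$ at $(i_g,\mathbf 1-Z)$. In group $g^*$, steer it at $(i^*,Z)$. Call the result $e^q$. By induction on $g$, none of the states $\sigma_g$ changes. Phase 2 is also unchanged, so condition 2 of Lemma 6 holds.

Conditions 1 and 4 hold by construction. Rows outside $G$ remain within distance $2\delta n$ of the original rows. For $i\in G\setminus\{i^*\}$, the row $x^q_i$ is within $\delta n$ of $x_i$, and $e^q_i$ is within $\delta n$ of $\mathbf 1-Z$. This gives condition 3. It also leaves at most $\delta n$ Phase 1 items of row $i$ in $Z$, which gives condition 5.

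So the algorithm fails, and a correct algorithm has $s>10^{-3}\delta^3hn=\Omega(n^{3/2})$. $\square$

**Remark (bounded incoherence).** The quadratic barrier does not require large $\mu$. Suppose $\mu^2\ge2$, $k\ge10$ and $n$ is even. Take the instance of size $n/2$ with parameter $k/2$. Form its direct sum with $r-2$ all-ones blocks, each of size at least $n/(2r)$, pad with zeros to size $n$, and deliver the new positions in Phase 3. The result is $\mu$-incoherent of rank exactly $r$, and it forces $\Omega(n^2)$ memory whenever $\rho>4/k^2$ and $\alpha>0$.
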